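# The Square-Root Threshold for Verifying Restricted Eigenvalue Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for the Lasso and basis pursuit rest on the restricted eigenvalue and restricted nullspace conditions. Many correlated Gaussian designs with $n$ rows and $p$ columns satisfy these conditions up to sparsity of order $K=n/\log p$, yet the known efficient tests confirm them only up to order $\sqrt K$. This paper proves, from worst-case complexity assumptions, that the square root is the exact limit of efficient verification. Under the Exponential Time Hypothesis, no polynomial-time algorithm can tell a design in which $k$ columns sum to zero from one that satisfies the restricted eigenvalue condition of order $k^2/g(k)$, however slowly the computable function $g$ diverges. This holds for normalized columns and a restricted eigenvalue arbitrarily close to one. For bounded $g$ the problem is solvable in polynomial time, so the threshold is located with no logarithmic loss. For the nullspace condition, the assumption FPT $\neq$ W[1] suffices. As consequences, we obtain sharp limits on verification for correlated Gaussian designs, on approximating the distortion of a subspace, and on the size of an efficiently computable regression model.

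**Keywords:** Lasso, restricted eigenvalue, nullspace property, hardness of approximation, multiplicity codes

## 1. Introduction

In regression problems with more covariates than observations, the accuracy of an estimate depends on properties of the design that are not apparent from the fit. For $\ell_1$-methods these properties are known. Basis pursuit recovers all $k$-sparse vectors exactly when the design has the restricted nullspace (RN) property of order $k$ (Cohen et al., 2009). The Lasso has squared error of order $k\log p/n$ under a restricted eigenvalue (RE) condition of the same order (Bickel et al., 2009).

Raskutti et al. (2010) showed that a Gaussian design inherits the RE condition from its population covariance once $n\gtrsim k\log p$, even if that covariance is singular. Later work removed the Gaussian assumption (Rudelson and Zhou, 2013; Oliveira, 2016). A statistician who does not control the design must still take the population condition on trust. Raskutti et al. therefore ended their paper by asking whether the RE condition can be checked efficiently on a given sample covariance matrix.

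Exact checking is NP-hard (Tillmann and Pfetsch, 2014; Dobriban and Fan, 2016), but a test that gave up part of the sparsity level would be nearly as useful. The question is how much must be given up. Tests based on incoherence (Donoho and Huo, 2001), linear programming (Juditsky and Nemirovski, 2011) and semidefinite programming (d'Aspremont and El Ghaoui, 2011) all have guarantees of the same form: on a good design of order $K$, they confirm order about $\sqrt K$. The evidence that this loss is necessary has so far come from conjectures about random instances (Wang et al., 2016; Ding et al., 2021). To our knowledge, no earlier reduction from a worst-case problem reaches the exponent $1/2$.

Our main result is such a reduction, and it determines the threshold up to constant factors. Assuming the Exponential Time Hypothesis, order $k$ can be verified in polynomial time on all good designs of order $K$ when $k=O(\sqrt K)$, and cannot be when $k/\sqrt K$ diverges at any computable rate. Beyond the threshold, one cannot even rule out that $k$ of the columns sum to zero. The good designs in our reduction have pairwise correlations at most $K^{-1/2}$. On this class, therefore, no polynomial-time test gains more than a constant factor over inspecting the largest correlation.

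Section 2 gives the definitions, the efficient tests and the complexity assumptions. Section 3 states the main theorem, derives its consequences and compares it with earlier work. Section 4 contains the proof, apart from two estimates on polynomials that are proved in the appendices.

## 2. Background

A design is a matrix $X\in\mathbb R^{n\times p}$, with sample covariance $\widehat\Sigma=X^TX/n$. It is *normalized* if $\widehat\Sigma$ has unit diagonal. Designs given to algorithms have rational entries, and $|X|$ denotes the encoding length. Logarithms are natural, and $[r]=\{1,\dots,r\}$.

### 2.1 Restricted Eigenvalue and Nullspace Conditions

For $S\subseteq[p]$ and $\alpha\ge1$, put $\mathcal C(S;\alpha)=\{\theta:\|\theta_{S^c}\|_1\le\alpha\|\theta_S\|_1\}$. A covariance matrix $\Sigma$ satisfies the *RE condition of order $k$ with parameters $(\alpha,\gamma)$* if $\theta^T\Sigma\theta\ge\gamma^2\|\theta\|_2^2$ whenever $\theta\in\mathcal C(S;\alpha)$ and $|S|\le k$. A design has the *RN property of order $k$* if no nonzero null vector lies in a cone $\mathcal C(S;1)$ with $|S|\le k$. For $|S|\le k$, every $\theta\in\mathcal C(S;\alpha)$ obeys
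$$\|\theta\|_1^2\le(1+\alpha)^2k\,\|\theta\|_2^2. \tag{1}$$

We consider two classes of designs at opposite extremes. For $K>0$ and $\kappa\in(0,1)$, call a covariance matrix $\Sigma$ *$(K,\kappa)$-regular* if
$$\Sigma_{jj}=1,\qquad |\Sigma_{ij}|\le K^{-1/2}\quad\text{for } i\ne j, \tag{2}$$
and
$$\theta^T\Sigma\theta\ \ge\ \kappa\|\theta\|_2^2-\frac{\|\theta\|_1^2}{K}\qquad\text{for all }\theta\in\mathbb R^p. \tag{3}$$
A design is regular if its sample covariance is. Inequality (3) is a squared form of the bound of Raskutti et al. (2010, Theorem 1), with $K$ in the role of $n/\log p$. By (1), it implies the RE condition of order $k$ with $\gamma^2=\kappa-(1+\alpha)^2k/K$. A regular design thus has the RE and RN properties up to an order proportional to $K$.

Call a normalized design *$k$-singular* if some $k$ distinct columns sum to zero. Such a design fails the RN property of order $k$, and it fails the RE condition of order $k$ for every $\gamma>0$. Any sound test of order $k$ must reject it.

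### 2.2 Efficient Tests up to the Square Root

The following proposition collects known ideas. Part (b) adapts the test of Juditsky and Nemirovski (2011), with enumeration of subsets as in Cho and Xu (2013) and Koiran and Zouzias (2014).

**Proposition 1** *Let $\alpha\ge1$, $K>0$ and $\kappa\in(0,1)$ be rational, and let $k\le p$.*

*(a) If $\widehat\Sigma$ satisfies (2) and $2(1+\alpha)^2k\le\sqrt K$, then it satisfies the RE condition of order $k$ with parameters $(\alpha,1/\sqrt2)$.*

*(b) Suppose that $\ell=\lceil 2(1+\alpha)^2k^2/(\kappa K)\rceil\le k$. There is a test, consisting of at most $(2p)^\ell$ convex quadratic programs, that accepts whenever $\widehat\Sigma$ satisfies (3). Every accepted matrix satisfies the RE condition of order $k$ with parameters $(\alpha,K^{-1/2})$.*

**Proof** Under (2) we have $\theta^T\widehat\Sigma\theta\ge\|\theta\|_2^2-K^{-1/2}\|\theta\|_1^2$, so (a) follows from (1).

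For (b), accept if
$$\min\big\{\theta^T\widehat\Sigma\theta+\|\theta\|_1^2/K:\ \langle z,\theta\rangle=1\big\}\ge\kappa/\ell$$
for every $z\in\{0,\pm1\}^p$ with $\ell$ nonzero entries. The constraint forces $\|\theta\|_2^2\ge1/\ell$, so (3) implies acceptance.

Suppose that the test accepts and that $\theta\in\mathcal C(S;\alpha)$, where we may take $|S|=k$. Let $z$ carry the signs of the $\ell$ entries of $\theta_S$ that are largest in magnitude. Then $\langle z,\theta\rangle\ge\ell\|\theta\|_1/((1+\alpha)k)$, and so
$$\theta^T\widehat\Sigma\theta\ge\Big(\frac{\kappa\ell}{(1+\alpha)^2k^2}-\frac1K\Big)\|\theta\|_1^2\ge\frac{\|\theta\|_2^2}{K}.\qquad\blacksquare$$

Convex quadratic programs can be solved exactly in polynomial time (Kozlov et al., 1980). The test in (b) therefore runs in polynomial time whenever $k^2/K$ is bounded.

### 2.3 Complexity Assumptions

The Exponential Time Hypothesis (ETH) asserts that 3-SAT on $v$ variables needs time $2^{\Omega(v)}$ (Impagliazzo and Paturi, 2001). Randomized ETH asserts the same for bounded-error algorithms. The weaker assumption FPT $\neq$ W[1] says that cliques of size $h$ in $N$-vertex graphs cannot be detected in time $f(h)N^{O(1)}$ for any computable $f$ (Downey and Fellows, 1995).

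A *constraint system* $\Phi$ has variables with values in $[N]$ and $r\ge2$ constraints. Constraint $i$ names two distinct variables $x_i^1,x_i^2$ and a set $\Pi_i\subseteq[N]^2$ of allowed pairs of values. We write $\operatorname{val}(\Phi)$ for the largest fraction of the constraints that one assignment satisfies. The proof of our main theorem uses only the following hardness results.

**Fact 1** *Let $f$ be computable.*

*(a) Under ETH, for every fixed $\delta\in(0,1)$, no algorithm running in time $f(r)N^{O(1)}$ distinguishes $\operatorname{val}(\Phi)=1$ from $\operatorname{val}(\Phi)\le\delta$. Under randomized ETH, the same holds for bounded-error algorithms.*

*(b) If FPT $\neq$ W[1], no algorithm running in time $f(r)N^{O(1)}$ distinguishes $\operatorname{val}(\Phi)=1$ from $\operatorname{val}(\Phi)\le1-1/r$.*

Part (a) is the parameterized inapproximability theorem of Guruswami et al. (2024), amplified by parallel repetition (Raz, 1998). Quantitative versions appear in Guruswami et al. (2025) and Bafna et al. (2025). Part (b) follows by writing the clique problem as a constraint system.

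## 3. Main Result and Its Consequences

### 3.1 Statement of Main Result

An algorithm with input $(X,k)$ *separates* two classes of designs if, for all sufficiently large $k$, it rejects every design in the first class and accepts every design in the second. Throughout, $g$ is any computable function with positive rational values such that $g(k)\to\infty$ and $g(k)=o(k)$. One may take $g(k)$ to grow like $\log\log\log k$.

**Theorem 1** *Fix rational numbers $\kappa\in(0,1)$ and $\varepsilon\in(0,1/4)$, and a computable function $f$.*

*(a) Under ETH, no algorithm running in time $f(k)|X|^{O(1)}$ separates $k$-singular designs from $(k^2/g(k),\kappa)$-regular designs.*

*(b) Under ETH, no algorithm running in time $f(\lceil\log p/\log k\rceil)\,|X|^{O(1)}$ separates $k$-singular designs from $(k^{2-\varepsilon},\kappa)$-regular designs.*

*(c) If FPT $\neq$ W[1], no algorithm running in time $f(k)|X|^{O(1)}$ separates $k$-singular designs from designs whose null vectors all satisfy*
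$$\|\theta\|_1^2\ge\frac{k^2}{g(k)}\|\theta\|_2^2. \tag{4}$$

*Under randomized ETH, parts (a) and (b) also hold for bounded-error algorithms.*

Part (a) and Proposition 1(b) give the threshold: the problem is tractable when $k^2/K$ is bounded and intractable when it diverges. The instances in (a) have $k$ very small relative to $p$. Part (b) shows that the exponent is unchanged when $k$ is a small power of $p$, in the sense that no single polynomial degree suffices for all such powers. By (1), condition (4) implies the RN property of every order below $k^2/(4g(k))$.

Our first consequence concerns the Gaussian model of Raskutti et al. (2010). Gaussian samples are supplied to the algorithm rounded to multiples of $2^{-p}$.

**Corollary 1 (Correlated Gaussian designs)** *Assume randomized ETH, fix $\gamma_0>0$, and put $K=k^2/g(k)$. No randomized polynomial-time algorithm has both of the following properties for all large $k$.*

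*(i) It accepts with probability at most $1/3$ whenever $\widehat\Sigma$ fails the RE condition of order $k$ with parameters $(1,\gamma_0)$.*

*(ii) For every $(K,1/2)$-regular $\Sigma$, it accepts with probability at least $2/3$ when $X$ has $n=\lceil K\log p\rceil$ independent $\mathcal N(0,\Sigma)$ rows.*

**Proof** Let $X_0\in\mathbb R^{n_0\times p}$ be an input to the problem in Theorem 1(a), with $\kappa=1/2$. Draw $n$ independent rows $X_0^T\xi/\sqrt{n_0}$, with $\xi$ standard Gaussian, and round them. This can be done in polynomial time up to total variation error $1/20$.

If $X_0$ is regular, then (ii) applies. Suppose that $X_0$ is $k$-singular, and let $v$ be the indicator of $k$ columns that sum to zero. The unrounded sample annihilates $v$, so the rounded sample satisfies $\|Xv\|_2/\sqrt n\le\sqrt k\,2^{-p}\|v\|_2$. Since $p\ge k$, property (i) applies for large $k$. Repeating the experiment separates the two classes with bounded error. $\blacksquare$

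By Corollary 1 of Raskutti et al. (2010), the Gaussian designs in (ii) satisfy the RE condition with parameters $(1,1/16)$ up to order $cK$, with high probability. Here $c$ is a universal constant, so this order is far beyond $k$. If instead $K\ge Ck^2$ for a large constant $C$, then with high probability all entries of $\widehat\Sigma-I$ are at most $1/(8k)$ in magnitude, which certifies order $k$. Over this family, the RE condition becomes true at $n\asymp k\log p$ and becomes efficiently verifiable at $n\asymp k^2\log p$.

The second consequence concerns fitting a model. If a normalized response is a sum of fewer than $k$ normalized covariates, then greedy methods explain 99% of its variance with $O(k^2)$ covariates (Shalev-Shwartz et al., 2010). With $o(k^2)$ covariates, it is hard to explain even 1%.

**Corollary 2 (Size of efficiently computable models)** *Assume ETH and fix a rational $\tau\in(0,1)$. Consider inputs $(X,y,k)$ in which $X$ is normalized, $\|y\|_2^2=n$, and $y$ is a sum of fewer than $k$ columns of $X$. No polynomial-time algorithm finds, on all such inputs with $k$ large, a vector $\theta$ with*
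$$\|\theta\|_0\le k^2/g(k)\qquad\text{and}\qquad\|y-X\theta\|_2^2\le(1-\tau)\|y\|_2^2.$$

**Proof** We apply Theorem 1(a) with $\kappa=1-\tau/2$ and with $\tau g/8$ in place of $g$, so that $K=8k^2/(\tau g(k))$. Given a design, run the supposed algorithm, within its time bound, once for each $j$. Use the negative of column $j$ as the response and the other columns as covariates, and check the output.

If the design is $k$-singular, some run succeeds. Suppose that the design is regular and that run $j$ succeeds. Its output $\theta$ is nonzero, so $\theta'=\theta+e_j$ has at most $2k^2/g(k)=\tau K/4$ nonzero entries. Also $\|\theta'\|_2\ge1$. By (3), the normalized residual is $\theta'^T\widehat\Sigma\theta'\ge\kappa-\tau/4>1-\tau$, a contradiction. $\blacksquare$

**Remarks:**

(a) The reduction is deterministic and maps unsatisfiable systems to good designs. It therefore also limits certificates, however they are found. If every design satisfying (4) had a proof of the RN property of order $k$ that could be checked in time $f(k)|X|^{O(1)}$, then the absence of an $h$-clique would have proofs checkable in time $f'(h)N^{O(1)}$.

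(b) The theorem is a worst-case statement, and Corollary 1 ranges over covariance matrices that may be singular. We do not prove hardness for the single distribution $\Sigma=I$. Nor do we claim that our regular designs have the two-sided restricted isometry property (RIP) of order $K$.

### 3.2 Comparison to Related Work

Bandeira et al. (2013), Tillmann and Pfetsch (2014) and Dobriban and Fan (2016) proved hardness of checking the RIP, the nullspace property and the RE condition exactly. For the RIP, hardness with constant gaps is due to Natarajan and Wu (2014), under the small-set expansion hypothesis, and to Weed (2018), under P $\neq$ NP.

The closest worst-case results concern sparse vectors in subspaces. Bhattiprolu et al. (2025) proved inapproximability of the smallest support of a null vector. Bhattiprolu (2026) proved inapproximability of the $\ell_2/\ell_1$ ratio over a subspace within almost polynomial factors, unless NP has randomized quasipolynomial-time algorithms. These results measure the gap against the dimension. Theorem 1 uses different assumptions and measures the gap against the sparsity, where it meets the algorithmic bound. It also combines an exact null vector on one side with a restricted eigenvalue near one on the other.

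For random matrices, Wang et al. (2016) derived a square-root barrier for the RIP from a planted dense subgraph assumption, for isometry constants tending to zero. Ding et al. (2021) showed that low-degree polynomials cannot detect a planted sparse near-null vector in a Gaussian matrix when $k\gg\sqrt n$. These results address independent entries, which ours do not. Their consequences for general algorithms depend on average-case conjectures.

Corollary 2 is related to the hardness of variable selection (Foster et al., 2015) and to the condition-number barrier of Lin et al. (2026). The latter assumes the small-set expansion hypothesis and is stated for a two-sided restricted condition number, so it is not directly comparable.

Several ideas in the proof are borrowed. Encoding constraint systems by consistency equations goes back to Arora et al. (1997). The near-transitivity of agreement between planes is due to Raz and Safra (1997), and Dinur and Manurangsi (2018) used a related argument for constraint systems with nearly optimal soundness. Ordering coefficients by magnitude is standard for expander matrices (Berinde et al., 2008). The two collision estimates are credited in the appendices. What is new is the construction that combines these ideas and the eigenvalue bound of Section 4.4, which reaches supports of size $k^2/r^2$ without a logarithmic loss.

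### 3.3 Some Illustrative Examples

**Example 1 (Independent Gaussian entries)** Let $X$ have independent $\mathcal N(0,1)$ entries, with $n\gtrsim\log p$. Squaring the bound of Raskutti et al. (2010) gives, with high probability,
$$\theta^T\widehat\Sigma\theta\ge\frac1{32}\|\theta\|_2^2-81\,\frac{\log p}{n}\|\theta\|_1^2\qquad\text{for all }\theta.$$
The sample correlations are $O(\sqrt{\log p/n})$. After its columns are normalized, $X$ is therefore $(cn/\log p,\,1/64)$-regular. Conditions (2) and (3) thus describe the behavior of an ideal random design.

**Example 2 (Regular simplex)** The $k$ vertices of a regular simplex on the unit sphere have inner products $-1/(k-1)$ and sum to zero. Hence no test based only on the largest correlation can improve the order in Proposition 1(a). In isolation this obstruction is easy to recognize. Our reduction builds a design that contains such a simplex when a constraint system is satisfiable, and that has no obstruction of any kind on nearly $k^2$ columns when the system is far from satisfiable.

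**Example 3 (Distortion of a subspace)** For a nonzero subspace $E\subseteq\mathbb R^p$, let $\Delta$ be the minimum of $\|\theta\|_1^2/\|\theta\|_2^2$ over $E\setminus\{0\}$. The minimum $\Delta_\infty$ of $\|\theta\|_1/\|\theta\|_\infty$ is computed by $p$ linear programs, and $\sqrt\Delta\le\Delta_\infty\le\Delta$. The nullspace of a $k$-singular design has $\Delta\le k$. By Theorem 1(c), unless FPT $=$ W[1], no polynomial-time lower bound on $\Delta$ is guaranteed to exceed $\sqrt\Delta$ by a computable factor that increases to infinity with $\Delta$.

## 4. Proof of Theorem 1

### 4.1 Proof Outline

All three parts follow from one unconditional reduction.

**Proposition 2** *Let $\Phi$ have $r\ge2$ constraints and alphabet $[N]$. Let $\delta\in(0,1)$ be rational, let $k$ be a positive multiple of $r$, and let $s\ge2$ be an integer. Put $R=4r$ if $s=2k^2$, and $R=8rs^2k^{2/s}$ otherwise. In time polynomial in*
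$$P=k\,N^{12/\delta}(4rsk)^{12r^2s^3},$$
*one can construct a design with $k\le p\le P$ columns and the following properties.*

*(a) If $\operatorname{val}(\Phi)=1$, the design is $k$-singular.*

*(b) If $\operatorname{val}(\Phi)\le\delta$, the design is $(K,\kappa)$-regular whenever $K\ge k^{3/2}\log k$ and*
$$0<\kappa\le1-(2\delta-\delta^2)^{1/4}-2\Big(\frac rk\Big)^{1/8}-\frac{11\sqrt{rRK}}{k}. \tag{5}$$

The exponent of $N$ in $P$ does not involve $r$ or $k$. With $R=4r$, condition (5) allows $K$ of order $k^2/r^2$, and we are free to take $k$ much larger than $r$. The proof has four steps.

(1) We encode assignments as three-dimensional arrays. The columns of the design fall into $k$ blocks, and each column is a partial view of an array. The rows compare views on their overlaps.

(2) When $\operatorname{val}(\Phi)\le\delta$, we bound the number of agreeing pairs among views chosen from distinct blocks.

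(3) For a vector with at most $2K$ nonzero entries, we keep only the largest coefficient on each side of each row. Step (2) controls the resulting quadratic form, and a collision estimate controls the discarded coefficients.

(4) A sampling argument extends the bound from sparse vectors to all vectors.

### 4.2 Constructing the Design

Let $q$ be a prime with $2rsk<q\le4rsk$, and let $m$ be the least positive integer with $q^{\delta r^2s^3m}\ge N$. Put
$$\mathcal A=\mathbb F_q^{2s^3m},\qquad\Gamma=\mathbb F_q^{rs^3m},$$
and identify $\mathcal A^r$ with $\Gamma^2$.

**Spreading the constraints over a cube.** Let $h=\lfloor\delta r\rfloor+1$. There are at least $N$ polynomials of degree less than $h$ with coefficients in $\Gamma$. Evaluating them at $1,\dots,r$ gives a map $E:[N]\to\Gamma^r$ such that $E(a)$ and $E(a')$ agree in at most $\delta r$ positions when $a\ne a'$.

For an array $c:[r]^3\to\mathcal A$, write $(c(i,l,j))_{j\in[r]}=(c^1_{il},c^2_{il})\in\Gamma^2$. We regard this pair as a message from $i$ to $l$. An index $i\in[r]$ *accepts* $c$ if both of the following hold.

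- (A1) There is a pair $(a_i^1,a_i^2)\in\Pi_i$ with $c^t_{il}=E(a_i^t)_l$ for all $l\in[r]$ and $t\in\{1,2\}$.
- (A2) We have $c^t_{ji}=c^{t'}_{j'i}$ whenever $x_j^t$ and $x_{j'}^{t'}$ are the same variable.

Acceptance by $i$ depends only on the entries that have a coordinate equal to $i$.

**Lemma 1** *If $\operatorname{val}(\Phi)=1$, some array is accepted by every index. If $\operatorname{val}(\Phi)\le\delta$, every array is accepted by at most $\delta r$ indices.*

**Proof** Given a satisfying assignment $\sigma$, set $c^t_{il}=E(\sigma(x_i^t))_l$. Every index accepts this array.

Now suppose that the set $I$ of accepting indices has more than $\delta r$ elements. Let $j,j'\in I$ and $x_j^t=x_{j'}^{t'}$. By (A1) and (A2), the words $E(a_j^t)$ and $E(a_{j'}^{t'})$ agree at every position in $I$, so $a_j^t=a_{j'}^{t'}$. These values define an assignment satisfying every constraint in $I$, whence $\operatorname{val}(\Phi)>\delta$. $\blacksquare$

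**Extending the cube.** Regard $J=[r+k]$ as a subset of $\mathbb F_q$. The *jet* of a univariate polynomial at a point is the list of its first $s$ Taylor coefficients there.

Let $F(x,y,z)$ have coefficients in $\mathbb F_q^{2m}$ and degree less than $rs$ in each variable. It defines a *codeword* $c:J^3\to\mathcal A$. The entry $c(a_1,a_2,a_3)$ lists the coefficients of $(x-a_1)^{i_1}(y-a_2)^{i_2}(z-a_3)^{i_3}$ in the Taylor expansion of $F$, for $0\le i_1,i_2,i_3<s$. The codewords form a linear space, the tensor cube of a multiplicity code. Hermite interpolation in each variable gives two properties.

- (C1) Every array on $[r]^3$ extends to a codeword.
- (C2) Along an axis-parallel line, a codeword lists the jets of one vector-valued polynomial of degree less than $rs$. Hence two codewords that agree at $r$ points of the line agree on all of it.

**Labels.** The elements of $B=J\setminus[r]$ are the $k$ *blocks*. Fix a map $\iota:B\to[r]$ that takes each value $k/r$ times. The *window* $W_b$ of a block $b$ is the set of points of $J^3$ that have a coordinate in $\{b,\iota(b)\}$.

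A *label* of block $b$ is the restriction to $W_b$ of a codeword whose restriction to $[r]^3$ is accepted by $\iota(b)$. This acceptance can be read from the label itself. Let $L_b$ be the set of labels of block $b$.

A window is a union of six planes, and by (C2) a codeword is determined on a plane by $r^2$ entries. By the choice of $m$,
$$|L_b|\le|\mathcal A|^{6r^2}=q^{12r^2s^3m}\le N^{12/\delta}q^{12r^2s^3}.$$
We can list $L_b$ in time polynomial in $P$ by computing a basis of the restricted code, enumerating its span and testing acceptance. If some $L_b$ is empty, then $\Phi$ is unsatisfiable by Lemma 1 and (C1), and we output a design with $\widehat\Sigma=I_k$. We assume from now on that no $L_b$ is empty.

Labels of different blocks $b,b'$ are *compatible* if they agree on $W_b\cap W_{b'}$.

**Lemma 2** *(a) Two distinct labels of a block $b$ agree on $W_b\cap W_{b''}$ for at most $r-1$ blocks $b''$.*

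*(b) If two labels of different blocks are both compatible with each of $r$ labels from $r$ further blocks, then they are compatible.*

**Proof** Let $u\in L_b$ and $u'\in L_{b'}$, where $b=b'$ is allowed. Suppose that they agree on $W_b\cap W_{b'}\cap W_{b''}$ for $r$ blocks $b''$. Both claims follow if we show that they agree on $W_b\cap W_{b'}$.

Take a point of $W_b\cap W_{b'}$. At most two of its coordinates are needed to witness membership in the two windows. Varying a remaining coordinate gives a line through the point that stays in $W_b\cap W_{b'}$. The point of this line with varying coordinate $b''$ lies in $W_{b''}$. Thus $u$ and $u'$ agree at $r$ points of the line, and (C2) applies. $\blacksquare$

**The matrix.** A *port* is a triple $e=(b,b',w)$, where $b\ne b'$ are blocks and $w$ is a function from $W_b\cap W_{b'}$ to $\mathcal A$. Its *mate* is $\bar e=(b',b,w)$. A label $u$ *lies on* $e$ if $u\in L_b$ and $u$ restricts to $w$. Each label lies on exactly $k-1$ ports.

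Define a matrix $A$ with one column for each label. It has one row for each pair $\{e,\bar e\}$ on which some label lies, given by
$$(A\theta)_{\{e,\bar e\}}=\sum_{u\text{ on }e}\theta_u-\sum_{u\text{ on }\bar e}\theta_u,\qquad e=(b,b',w),\quad b<b'.$$
There are at most $p(k-1)$ rows. Let $X$ be the matrix $pA$, padded with zero rows until it has $n=p^2(k-1)$ rows. Then
$$\widehat\Sigma=\frac{A^TA}{k-1},$$
which has unit diagonal. Columns from different blocks share at most one row. By Lemma 2(a), columns from the same block share at most $r-1$ rows. Therefore
$$|\widehat\Sigma_{uu'}|\le\frac{r-1}{k-1}\le\frac rk\qquad\text{for }u\ne u'. \tag{6}$$

If $\operatorname{val}(\Phi)=1$, Lemma 1 and (C1) give a codeword accepted by every index. Its restrictions to the $k$ windows are pairwise compatible labels, and their columns sum to zero. This proves Proposition 2(a).

In Sections 4.3 to 4.5 we assume the hypotheses of Proposition 2(b). We have $R\ge r$, and (5) forces $k\ge256r$ and $rRK\le k^2/121$. Consequently
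$$2\le K\le k^2/2,\qquad R\le k,\qquad r/k\le K^{-1/2}. \tag{7}$$
In particular, (6) implies condition (2). It remains to prove (3).

### 4.3 Counting Compatible Pairs

Put $\beta=2\delta-\delta^2+3\sqrt{r/k}$.

**Lemma 3** *Let $Y$ contain at most one label from each block. Then at most $\beta k^2$ ordered pairs in $Y\times Y$ are equal or compatible.*

**Proof** Consider the compatibility graph on $Y$. By Lemma 2(b), distinct nonadjacent vertices have at most $r-1$ common neighbors.

Every clique has at most $\delta k$ vertices. Indeed, the labels in a clique define one function on the union of their windows. Restrict this function to $[r]^3$ and fill the missing entries arbitrarily. The resulting array is accepted by $\iota(b)$ for every block $b$ in the clique. Lemma 1 allows at most $\delta r$ such indices, and each accounts for $k/r$ blocks.

Take any nonempty induced subgraph, and let $d$ be the smallest size of a closed neighborhood in it. We claim that
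$$d\le D:=\delta k+\sqrt{2rk}. \tag{8}$$
We may assume $d>\sqrt{2rk}$. Suppose that the subgraph had an independent set of size $a=\lceil2k/d\rceil$. Since $(a-1)(r-1)<2rk/d<d$, its closed neighborhoods would cover at least
$$ad-\binom a2(r-1)>\frac{ad}2\ge k$$
vertices, which is impossible. So a maximum independent set $I$ has $|I|<2k/d$.

Fix $x\in I$, and consider the vertices in the closed neighborhood of $x$ that have no neighbor in $I\setminus\{x\}$. They form a clique, because two nonadjacent ones could replace $x$ and enlarge $I$. There are at least $d-r|I|\ge d-\sqrt{2rk}$ of them. This proves (8).

By repeatedly removing a vertex of minimum degree, we can order $Y$ so that the closed neighborhood of the $i$th vertex contains at most $\min(i,D)$ of the first $i$ vertices. The number of ordered pairs in question is thus at most
$$\sum_{i=1}^k\big(2\min(i,D)-1\big)\le2\int_0^k\min(x,D)\,dx\le(2\delta-\delta^2)k^2+2k\sqrt{2rk}\le\beta k^2.\qquad\blacksquare$$

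### 4.4 Bounding the Sparse Eigenvalues

Columns from one block can also cancel against each other. The next lemma limits how often this happens. For a set $T$ of labels, let $t_e(T)$ be the number that lie on the port $e$.

**Lemma 4** *Every set $T$ of at most $k^2$ labels satisfies $\sum_e\log\big(t_e(T)!\big)\le R\,|T|\log k$.*

**Proof** Both sides are additive over blocks, so we may assume $T\subseteq L_b$. By (C2), a label $u\in L_b$ determines a polynomial for each axis-parallel line in $W_b$. Concatenate these into one vector-valued polynomial $f_u$ of degree less than $rs$. The lines cover $W_b$, so the map $u\mapsto f_u$ is injective.

If $u$ and $u'$ lie on the same port $(b,b',w)$, then $f_u$ and $f_{u'}$ have the same jet at $b'$. Thus the partition of $T$ by ports toward $b'$ refines its partition by jets at $b'$. Merging classes cannot decrease the sum of the logarithms of the factorials of their sizes. The claim now follows from Lemma 6 in Appendix A if $s=2k^2$, and from Lemma 7 in Appendix B otherwise. $\blacksquare$

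**Lemma 5** *If $\|\theta\|_0\le2K$, then $\theta^T\widehat\Sigma\theta\ge\kappa\|\theta\|_2^2$.*

**Proof** Normalize so that $\|\theta\|_2=1$. Order the support $T$ by decreasing $|\theta_u|$, breaking ties arbitrarily, and write $t_e=t_e(T)$. On each port $e$, list the labels of $T$ in this order as $u_{e,1},\dots,u_{e,t_e}$. We call $j$ the *rank* of $u_{e,j}$ on $e$, and we call $u_{e,1}$ the *leader* of $e$. Put
$$a_e=\theta_{u_{e,1}},\qquad\mu_e=\sum_{j\ge2}|\theta_{u_{e,j}}|,$$
with $a_e=\mu_e=0$ if $t_e=0$. Applying $(x+y)^2\ge x^2-2|x||y|$ to each row gives
$$\|A\theta\|_2^2\ \ge\ \underbrace{\sum_ea_e^2}_{Q_1}\ -\ \underbrace{\sum_ea_ea_{\bar e}}_{Q_2}\ -\ 2\underbrace{\sum_e(|a_e|+|a_{\bar e}|)\,\mu_e}_{Q_3}. \tag{9}$$

Let $\omega(u)$ be the sum of the logarithms of the ranks of $u$ on its $k-1$ ports. For every initial segment $T'$ of $T$, Lemma 4 gives
$$\sum_{u\in T'}\omega(u)=\sum_e\log\big(t_e(T')!\big)\le R\,|T'|\log k.$$
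Since $\theta_u^2$ is nonincreasing along $T$, summation by parts yields
$$\sum_e\sum_j\theta_{u_{e,j}}^2\log j=\sum_{u\in T}\omega(u)\theta_u^2\le R\log k. \tag{10}$$

*The term $Q_1$.* A label $u$ leads all but at most $\omega(u)/\log2$ of its ports. By (10), $Q_1\ge k-1-2R\log k$. By (7), $R\log^2k\le k\log^2k\le K$, so $R\log k\le\sqrt{RK}$. Hence
$$Q_1\ge k-3\sqrt{rRK}. \tag{11}$$

*The term $Q_2$.* Join two labels of $T$ if they lead a port and its mate. Let $G$ be the adjacency matrix of this graph, so that $Q_2=\theta^TG\theta\le\|G\theta\|_2$. Adjacent labels are compatible. The neighborhood $\partial v$ of a label $v$ contains at most one label from each other block, and none from the block of $v$. We have
$$\|G\theta\|_2^2=\sum_{v\in T}\ \sum_{u,u'\in\partial v}\theta_u\theta_{u'}.$$

First consider the pairs $(u,u')$ that are distinct and not compatible. Such a pair occurs for at most $r-1$ labels $v$, by Lemma 2(b), because the neighbors of $u$ lie in distinct blocks. These pairs contribute at most $r\|\theta\|_1^2\le2rK$.

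For fixed $v$, Lemma 3 shows that at most $\beta k^2$ pairs remain. By the Cauchy–Schwarz inequality, they contribute at most $\sqrt\beta\,k\sum_{u\in\partial v}\theta_u^2$. Every degree is less than $k$, so the sum over $v$ is at most $\sqrt\beta\,k^2$. Therefore
$$Q_2\le\big(\sqrt\beta\,k^2+2rK\big)^{1/2}\le\beta^{1/4}k+\sqrt{rRK}. \tag{12}$$

*The term $Q_3$.* Here we weight by the logarithm of the rank, in order to cancel the factor $\log k$ in (10). Let $\varphi(t)=\sum_{j=2}^t1/\log j$. Splitting this sum at $j=\sqrt k$ gives
$$\varphi(t)\le2\sqrt k+\frac{2(t-1)_+}{\log k}.$$
By the Cauchy–Schwarz inequality and (10),
$$Q_3^2\le R\log k\,\sum_e(|a_e|+|a_{\bar e}|)^2\varphi(t_e)\le2R\log k\,\sum_ea_e^2\big(\varphi(t_e)+\varphi(t_{\bar e})\big).$$

Fix $u\in T$ and let $e$ range over its ports. By Lemma 2(a), any other label of the same block lies on at most $r-1$ of these ports. Any label of another block lies on at most one of their mates. Thus $\sum_e(t_e-1+t_{\bar e})\le r|T|\le2rK$, and
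$$\sum_{e:\,u\text{ on }e}\big(\varphi(t_e)+\varphi(t_{\bar e})\big)\le4k^{3/2}+\frac{4rK}{\log k}\le\frac{6rK}{\log k}.$$
The last step uses $K\ge k^{3/2}\log k$ and $r\ge2$. Grouping the ports by their leaders, we obtain $Q_3^2\le12rRK$, and so
$$2Q_3\le7\sqrt{rRK}. \tag{13}$$

Substituting (11), (12) and (13) into (9) gives
$$\theta^T\widehat\Sigma\theta\ge\frac{\|A\theta\|_2^2}{k}\ge1-\beta^{1/4}-\frac{11\sqrt{rRK}}k.$$
Since $\beta^{1/4}\le(2\delta-\delta^2)^{1/4}+2(r/k)^{1/8}$, condition (5) completes the proof. $\blacksquare$

### 4.5 Extension to All Vectors Via Sampling

We use Maurey's sampling argument, in the form given by Oliveira (2016). Let $M=\widehat\Sigma-\kappa I$ and $t=\lfloor2K\rfloor$, so that $t\ge K+1$. Given $\theta$ with $\|\theta\|_1=1$, let $Z$ be the average of $t$ independent vectors, each equal to $\operatorname{sign}(\theta_u)$ times the $u$th basis vector with probability $|\theta_u|$. Then $Z$ has at most $2K$ nonzero entries, and Lemma 5 gives
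$$0\le\mathbb E[Z^TMZ]=\Big(1-\frac1t\Big)\theta^TM\theta+\frac{1-\kappa}t.$$
Hence $\theta^TM\theta\ge-1/(t-1)\ge-1/K$. By homogeneity this is (3), and Proposition 2 is proved. $\blacksquare$

### 4.6 Choice of Parameters

In each part, we show that a separating algorithm would contradict Fact 1. We always take $k$ above the constant from which that algorithm is correct, and we may assume that $f$ is nondecreasing.

*Part (a).* Put $\eta=(1-\kappa)/3$ and $\delta=\eta^4/2$. Take $s=2k^2$, so that $R=4r$, and set
$$K=\Big(\frac{\eta k}{22r}\Big)^2.$$
Then $11\sqrt{rRK}/k=\eta$. Choose a multiple $k$ of $r$ such that
$$2(r/k)^{1/8}\le\eta,\qquad K\ge k^{3/2}\log k,\qquad\kappa K\ge k^2/g(k). \tag{14}$$
Since $g$ is computable and diverges, such a $k$ can be computed from $r$. Condition (5) holds. Proposition 2 therefore maps satisfiable systems to $k$-singular designs, and systems of value at most $\delta$ to $(K,\kappa)$-regular designs. The latter are also $(k^2/g(k),\kappa)$-regular. Finally, $P$ is $N^{12/\delta}$ times a computable function of $r$. A separating algorithm would thus contradict Fact 1(a).

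*Part (b).* Keep $\eta$ and $\delta$ as above, and take $s=\lceil4/\varepsilon\rceil$ and $K=k^{2-\varepsilon}$. Then
$$11\sqrt{rRK}/k\le32\,rs\,k^{-\varepsilon/4}.$$
Hence there is a computable $k_0(r)\ge4rs$ such that (5) and $K\ge k^{3/2}\log k$ hold for all $k\ge k_0(r)$. Let $k$ be the least multiple of $r$ that is at least $\max(k_0(r),N^{1/r^2})$.

Since $k\le(k_0(r)+r)N^{1/r^2}$, the quantity $P$ is at most $N^{1+12/\delta+12s^3}$ times a computable function of $r$. Since $N\le k^{r^2}$ and $4rs\le k$,
$$\frac{\log p}{\log k}\le1+\frac{12r^2}{\delta}+24r^2s^3.$$
A separating algorithm would again contradict Fact 1(a). The randomized versions of (a) and (b) follow from the same reductions.

*Part (c).* Put $\delta=1-1/r$ and $\kappa=\eta=1/(12r^2)$. Then
$$(2\delta-\delta^2)^{1/4}=(1-r^{-2})^{1/4}\le1-3\eta.$$
Choose $s$, $K$ and $k$ as in part (a), so that (14) and (5) hold. If $\Phi$ is unsatisfiable, then (3) shows that every null vector obeys $\|\theta\|_1^2\ge\kappa K\|\theta\|_2^2$, which implies (4). Since $\delta\ge1/2$, the quantity $P$ is at most $N^{24}$ times a computable function of $r$. A separating algorithm would contradict Fact 1(b). $\blacksquare$

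## 5. Conclusion

We have determined how much sparsity an efficient test for the RE or RN condition must give up. Under standard worst-case assumptions, a design that is good up to order $K$ can in general be certified only up to order $\sqrt K$. For the correlated Gaussian designs of Corollary 1, this separates the sample size $k\log p$ at which the RE condition holds from the sample size $k^2\log p$ at which it can be confirmed.

Several questions remain. Proposition 1 takes time $p^{O(k^2/K)}$ beyond the threshold, whereas our reduction embeds only about $k/\sqrt K$ constraints, so the optimal exponent there is open. It would also be interesting to reach the threshold when $k$ is one fixed power of $p$, or under P $\neq$ NP alone. Finally, for designs that satisfy (3) but have large correlations, Proposition 1(b) certifies only a small value of $\gamma$. We do not know whether a constant value can be certified at order $\sqrt K$.

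## Appendix A. Collision Bound Via Entropy

In both appendices, $q>2rsk$ is prime, $B\subseteq\mathbb F_q$ has $k\ge2$ elements, and $\mathcal F$ is a set of $t$ polynomials of degree less than $rs$ with coefficients in $\mathbb F_q^M$, where $1\le t\le k^2$. Let $\pi_b$ be the linear map that takes a polynomial to its jet at $b$. Partition $\mathcal F$ by the value of $\pi_b$, and define
$$\Lambda(\mathcal F)=\sum_{b\in B}\ \sum_{\text{classes }C\text{ of }\pi_b}\log(|C|!).$$

The next proof combines the Wronskian argument of Guruswami and Kopparty (2016) with a discrete Brascamp–Lieb inequality (Christ et al., 2013). Brakensiek et al. (2025) used this combination for list recovery. We prove the required inequality by a doubling argument of the kind used by Gowers et al. (2025).

**Lemma 6** *If $s=2k^2$, then $\Lambda(\mathcal F)\le4rt\log k$.*

**Proof** We first show that every linear space $U$ of such polynomials with $d=\dim U\le k^2$ satisfies
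$$\sum_{b\in B}\dim(U\cap\ker\pi_b)\le2rd. \tag{15}$$

Suppose that $M=1$ and $d\ge1$. The Wronskian of a basis of $U$ has degree at most $drs$, and a change of basis multiplies it by a nonzero constant. It is not the zero polynomial. Indeed, for a monic basis with distinct degrees, its leading coefficient is the Vandermonde determinant of those degrees, which are less than $q$.

For each $b$, choose a basis that extends a basis of $U\cap\ker\pi_b$. Each column of the Wronskian matrix coming from this subspace vanishes at $b$ to order at least $s-d+1\ge s/2$. Counting zeros gives (15).

For $M>1$, let $U_1$ and $U_0$ be the image and kernel of the projection of $U$ onto its first component. Then
$$\dim(U\cap\ker\pi_b)\le\dim(U_1\cap\ker\pi_b)+\dim(U_0\cap\ker\pi_b),$$
and (15) follows by induction on $M$.

Now let $V$ be the span of $\mathcal F$, which has dimension at most $k^2$. For a $V$-valued random variable $Y$, define
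$$\Psi(Y)=\sum_{b\in B}H(Y\mid\pi_bY)-2rH(Y),$$
where $H$ is Shannon entropy. This is a continuous function of the law of $Y$, so it attains its maximum. We claim that the maximum is at most zero.

Let $Y'$ be an independent copy of $Y$, and put $Z=Y-Y'$. The chain rule gives $2H(Y)=H(Z)+H(Y\mid Z)$ and
$$2H(Y\mid\pi_bY)=H(Z,Y\mid\pi_bY,\pi_bY')\le H(Z\mid\pi_bZ)+H(Y\mid Z,\pi_bY).$$
Consequently
$$2\Psi(Y)\le\Psi(Z)+\sum_z\mathbb P[Z=z]\,\Psi(Y\mid Z=z).$$
If $Y$ is a maximizer, then so are $Z$ and all these conditional laws.

Take a maximizer whose support $S$ is as small as possible. For $z\in S-S$, the conditional law has support $S\cap(S+z)$, so $S+z=S$. Thus $U=S-S$ is the stabilizer of $S$. It is a subgroup, and hence a subspace because $q$ is prime.

The law of $Z$ is symmetric and has support $U$. Taking differences repeatedly produces its $2^j$-fold convolutions, which are maximizers and converge to the uniform law on $U$. That law is therefore a maximizer too. Its value is
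$$\Big(\sum_{b\in B}\dim(U\cap\ker\pi_b)-2r\dim U\Big)\log q,$$
which is at most zero by (15). This proves the claim.

Finally, let $Y$ be uniform on $\mathcal F$. Then $tH(Y\mid\pi_bY)=\sum_C|C|\log|C|$, where $C$ ranges over the classes of $\pi_b$. It follows that $\Lambda(\mathcal F)\le2rt\log t\le4rt\log k$. $\blacksquare$

## Appendix B. Collision Bound Via Differential Equations

Lemma 6 needs long jets. For short jets we adapt the method of Kalev and Ta-Shma (2022), who showed that multiplicity codes give lossless expanders.

**Lemma 7** *For every $s\ge2$, we have $\Lambda(\mathcal F)\le8rs^2k^{2/s}\,t\log k$.*

**Proof** Identify $\mathbb F_q^M$ with the field of order $q^M$, so that the members of $\mathcal F$ are scalar polynomials. Put $d=\lceil s(2k^2)^{1/s}\rceil-s$. Then
$$1\le d\le2sk^{2/s}<q,\qquad\binom{d+s}{s}\ge\Big(\frac{d+s}{s}\Big)^s\ge2t.$$

Consider polynomials $Q(x,Y_0,\dots,Y_{s-1})$ of degree at most $drs$ in $x$ and of total degree at most $d$ in the $Y_i$. Write
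$$Q[f]=Q(x,f,f',\dots,f^{(s-1)}),$$
a univariate polynomial of degree at most $2drs$. Requiring $Q[f]=0$ for all $f\in\mathcal F$ imposes at most $t(2drs+1)$ linear conditions on at least $2t(drs+1)$ coefficients. So a nonzero solution exists. Choose one of least total degree in the $Y_i$.

Some $Y_i$ must occur in $Q$. Let $j$ be the largest index that occurs, and put $Q_*=\partial Q/\partial Y_j$. Since $d<q$, the polynomial $Q_*$ is nonzero. By minimality, $Q_*[f]\ne0$ for some $f\in\mathcal F$.

We claim that $f$ is alone in its class at every $b\in B$ that is not a root of $Q_*[f]$. Otherwise there is $\tilde f\in\mathcal F$ such that $\psi=\tilde f-f$ vanishes at $b$ to an exact order $\nu$ with $s\le\nu<rs<q$. For $i\le j$, the derivative $\psi^{(i)}$ then has exact order $\nu-i\ge1$ at $b$. Expanding $Q$ around $(f,f',\dots)$ gives
$$0=Q[\tilde f]-Q[f]=Q_*[f]\,\psi^{(j)}+(\text{terms of order at least }\nu-j+1\text{ at }b).$$
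The first term on the right has exact order $\nu-j$, which is a contradiction.

Thus $f$ shares a class at no more than $2drs$ points of $B$. Removing it lowers $\Lambda$ by at most $2drs\log t\le8rs^2k^{2/s}\log k$. Induction on $t$ completes the proof. $\blacksquare$

## References

S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *Journal of Computer and System Sciences*, 54(2), 1997.

M. Bafna, Karthik C. S., and D. Minzer. Near optimal constant inapproximability under ETH for fundamental problems in parameterized complexity. In *STOC*, 2025.

A. S. Bandeira, E. Dobriban, D. G. Mixon, and W. F. Sawin. Certifying the restricted isometry property is hard. *IEEE Transactions on Information Theory*, 59(6), 2013.

R. Berinde, A. Gilbert, P. Indyk, H. Karloff, and M. Strauss. Combining geometry and combinatorics: A unified approach to sparse signal recovery. In *Allerton Conference*, 2008.

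V. Bhattiprolu. Inapproximability of L1→L2 subspace distortion. arXiv:2611.22531, 2026.

V. Bhattiprolu, V. Guruswami, E. Lee, and X. Ren. Inapproximability of finding sparse vectors in codes, subspaces, and lattices. In *FOCS*, 2025. arXiv:2410.02636.

P. Bickel, Y. Ritov, and A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 37(4), 2009.

J. Brakensiek, Y. Chen, M. Dhar, and Z. Zhang. Combinatorial bounds for list recovery via discrete Brascamp–Lieb inequalities. Preprint, 2025.

M. Cho and W. Xu. New algorithms for verifying the null space conditions in compressed sensing. In *Asilomar Conference*, 2013.

M. Christ, J. Demmel, N. Knight, T. Scanlon, and K. Yelick. Communication lower bounds and optimal algorithms for programs that reference arrays, Part 1. Technical report, UC Berkeley, 2013.

A. Cohen, W. Dahmen, and R. DeVore. Compressed sensing and best k-term approximation. *Journal of the American Mathematical Society*, 22(1), 2009.

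A. d'Aspremont and L. El Ghaoui. Testing the nullspace property using semidefinite programming. *Mathematical Programming*, 127, 2011.

Y. Ding, D. Kunisky, A. S. Wein, and A. S. Bandeira. The average-case time complexity of certifying the restricted isometry property. *IEEE Transactions on Information Theory*, 67(11), 2021.

I. Dinur and P. Manurangsi. ETH-hardness of approximating 2-CSPs and directed Steiner network. In *ITCS*, 2018.

E. Dobriban and J. Fan. Regularity properties for sparse regression. *Communications in Mathematics and Statistics*, 4, 2016.

D. Donoho and X. Huo. Uncertainty principles and ideal atomic decomposition. *IEEE Transactions on Information Theory*, 47(7), 2001.

R. Downey and M. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science*, 141, 1995.

D. Foster, H. Karloff, and J. Thaler. Variable selection is hard. In *COLT*, 2015.

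W. T. Gowers, B. Green, F. Manners, and T. Tao. On a conjecture of Marton. *Annals of Mathematics*, 201(2), 2025.

V. Guruswami and S. Kopparty. Explicit subspace designs. *Combinatorica*, 36(2), 2016.

V. Guruswami, B. Lin, X. Ren, Y. Sun, and K. Wu. Parameterized inapproximability hypothesis under exponential time hypothesis. In *STOC*, 2024.

V. Guruswami, B. Lin, X. Ren, Y. Sun, and K. Wu. Almost optimal time lower bound for approximating parameterized clique, CSP, and more, under ETH. In *STOC*, 2025. arXiv:2404.08870.

R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *Journal of Computer and System Sciences*, 62(2), 2001.

A. Juditsky and A. Nemirovski. On verifiable sufficient conditions for sparse signal recovery via ℓ1 minimization. *Mathematical Programming*, 127, 2011.

I. Kalev and A. Ta-Shma. Unbalanced expanders from multiplicity codes. In *APPROX/RANDOM*, 2022.

P. Koiran and A. Zouzias. Hidden cliques and the certification of the restricted isometry property. *IEEE Transactions on Information Theory*, 60(8), 2014.

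M. Kozlov, S. Tarasov, and L. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20(5), 1980.

H. Lin, V. Mirrokni, and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

A. Natarajan and Y. Wu. Computational complexity of certifying restricted isometry property. In *APPROX/RANDOM*, 2014.

R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, 166, 2016.

G. Raskutti, M. J. Wainwright, and B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research*, 11:2241–2259, 2010.

R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3), 1998.

R. Raz and S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. In *STOC*, 1997.

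M. Rudelson and S. Zhou. Reconstruction from anisotropic random measurements. *IEEE Transactions on Information Theory*, 59(6), 2013.

S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 20(6), 2010.

A. M. Tillmann and M. E. Pfetsch. The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing. *IEEE Transactions on Information Theory*, 60(2), 2014.

T. Wang, Q. Berthet, and Y. Plan. Average-case hardness of RIP certification. In *NIPS*, 2016.

J. Weed. Approximately certifying the restricted isometry property is hard. *IEEE Transactions on Information Theory*, 64(8), 2018.
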